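# Growth of the penalty parameter in an augmented Lagrangian method with cone approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukuda, Gómez, Haeser, and Mito proposed an augmented Lagrangian method in which a hard cone is replaced by outer approximations that are refined during the run. We ask whether its penalty parameter stays bounded on well-posed problems, as it does for a fixed cone. For the copositive cone with gradually refined rational grids, we prove a dichotomy for convergent runs that holds for almost all data. If complementarity holds entry by entry at the limit, the parameter is bounded. Otherwise it diverges, and it exceeds a power of the grid level infinitely often. Divergence persists for every prescribed polyhedral approximation of subexponential size. On a family of test problems, we determine the exact growth, which is typically faster than every polynomial. A small change in the penalty test restores boundedness and preserves global convergence.

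**AMS classification:** 90C30; 90C31; 11J83

## 1. Introduction

We consider the *nonlinear conic programming* problem

$$
\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad \text{subject to}\ \ g(x)\in\mathcal K,\tag{NCP}
$$

where $\mathcal K$ is a closed convex cone in a Euclidean space $\mathbb E$, and $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb E$ have locally Lipschitz derivatives. The Lagrangian is $L(x,\mu)=f(x)+\langle g(x),\mu\rangle$.

When projecting onto $\mathcal K$ is hard, Fukuda et al. [14] propose to run the safeguarded augmented Lagrangian method with a simpler cone $\mathcal K^k\supseteq\mathcal K$ at iteration $k$. They prove that feasible limit points satisfy a sequential optimality condition called R-AGP. They test the method on the copositive cone, using the rational grids of Yıldırım [20]. They also note that an unbounded penalty parameter $\rho_k$ makes the subproblems ill conditioned, and they associate this event with the failure of Robinson's condition.

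For a fixed constraint set, boundedness of $\rho_k$ is well understood; see [2, 5] for nonlinear programming. For general convex sets, Kanzow and Steck [16] derive it from a primal-dual error bound, and De Marchi and Mehlitz [9] extend the local analysis to nonconvex composite problems. Aybat et al. [3] let the data of a convex problem change between iterations, but prescribe the penalty parameters. We are not aware of any study of how the adaptive penalty rule reacts to a changing cone.

Thus, we ask: *does the penalty parameter stay bounded on well-posed problems when the cone is refined during the run?* Let $\mathcal K$ be the copositive cone, let $(\bar x,\bar\mu)$ be the limiting Karush-Kuhn-Tucker (KKT) pair, and let $\circ$ denote the entrywise product. Our answer has four parts:

1. For any prescribed polyhedral approximation of subexponential size and almost all data, $\rho_k$ can be bounded only if $g(\bar x)\circ\bar\mu=0$ (Theorem 3.2).
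2. For gradually refined grids, this condition is also sufficient, under the usual assumptions on tolerances and safeguards. When it fails, $\rho_k$ exceeds a power of the grid level infinitely often (Theorem 3.6).
3. A relaxed penalty test keeps $\rho_k$ bounded in both cases (Theorem 3.7).
4. On a family of problems of order two, if each increase multiplies $\rho_k$ by $\tau$, then $\log\rho_k\sim\frac{12}{\pi^2}\log\tau\,\log k\,\log\log k$ in measure (Theorem 4.1).

The condition $g(\bar x)\circ\bar\mu=0$ is restrictive. If $g(\bar x)$ has a positive diagonal, it means $\bar\mu=0$. On the other hand, for almost all data Robinson's condition holds at every KKT point, and the method with the exact cone has bounded parameters. The divergence is therefore caused by the refinement.

The results have some limitations. The cones are prescribed in advance, so adaptively generated cuts are not covered. The statements are also asymptotic, so they do not conflict with the experiments in [14], where refinement stops at a fixed level.

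### 1.1 Notations

- Norms are Euclidean (Frobenius for matrices), and $\Pi_S$ is the projection onto $S$.
- $\mathcal K^{\mathrm o}$ and $\mathcal K^*=-\mathcal K^{\mathrm o}$ are the polar and dual cones, and $\operatorname{ri}$ denotes relative interior.
- $e$ is the all-ones vector, and $\Delta=\{z\in\mathbb R^m_+:e^\top z=1\}$.
- $\mathbb R^T$ and $\mathbb Z^T$ consist of the vectors supported in $T\subseteq\{1,\dots,m\}$, and $\pi_T$ is the projection onto $\mathbb R^T$.
- $C$ and $c$ are positive constants that may change from line to line.
- A statement holds *for almost all data* if, for fixed $f$ and $g$, it holds for the problem with data $f(x)-b^\top x$ and $g(x)-B$ whenever $(b,B)$ lies outside a Lebesgue null subset of $\mathbb R^n\times\mathbb E$. We denote the perturbed data again by $f$ and $g$.

## 2. General framework

Throughout, $\{\mathcal K^k\}$ is a *continuous outer approximation* of $\mathcal K$. That is, each $\mathcal K^k\supseteq\mathcal K$ is a closed convex cone, and all limit points of sequences $y^k\in\mathcal K^k$ lie in $\mathcal K$. The method of [14] is the case $\eta_k\equiv0$ of the following scheme.

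> **Algorithm 1.** *Inputs:* $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$, $R>0$; nonnegative sequences $\varepsilon_k\to0$ and $\eta_k\to0$; $v^{-1}\in\mathbb E$; and $\widehat\mu^0\in(\mathcal K^0)^{\mathrm o}$ with $\|\widehat\mu^0\|\le R$. For $k=0,1,\dots$:
>
> 1. Find $x^k$ at which the gradient of $f(x)+\frac{\rho_k}{2}\operatorname{dist}^2(g(x)+\widehat\mu^k/\rho_k,\mathcal K^k)$ has norm at most $\varepsilon_k$.
> 2. Set $\mu^k\doteq\Pi_{(\mathcal K^k)^{\mathrm o}}(\widehat\mu^k+\rho_kg(x^k))$, and let $\widehat\mu^{k+1}$ be its projection onto $\{\mu:\|\mu\|\le R\}$.
> 3. Set $v^k\doteq(\widehat\mu^k-\mu^k)/\rho_k$.
> 4. If $\|v^k\|\le\max\{\sigma\|v^{k-1}\|,\eta_k\}$, set $\rho_{k+1}\doteq\rho_k$. Otherwise, choose $\rho_{k+1}\ge\tau\rho_k$.

The gradient in Step 1 equals $\nabla_xL(x^k,\mu^k)$. Define

$$
Y^k\doteq g(x^k)+v^k=\Pi_{\mathcal K^k}\big(g(x^k)+\widehat\mu^k/\rho_k\big),\qquad W^k\doteq Y^k+\mu^k .
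$$

By Moreau's decomposition, $\langle Y^k,\mu^k\rangle=0$ and $Y^k=\Pi_{\mathcal K^k}(W^k)$.

Note that $v^k\to0$ along any subsequence on which $x^k$ tends to a feasible point $\bar x$. For bounded $\rho_k$ this follows from Step 4. Otherwise it follows from $\|Y^k-g(\bar x)\|\le\|g(x^k)-g(\bar x)\|+R/\rho_k$.

We begin by showing that the multipliers can hardly move while the original test is being passed.

**Lemma 2.1.** *Let $\eta_k\equiv0$. If $a\le k\le l$ and the test in Step 4 is passed at iterations $a,\dots,l$, then*

$$
\rho_0\|v^l\|+\|\mu^l-\mu^k\|\le\frac{3\sigma^{k-a}}{1-\sigma}\|\mu^a-\widehat\mu^a\|.
$$

*In particular, if $\{\rho_k\}$ is bounded, then $\|\mu^k-\bar\mu\|=O(\sigma^k)$ for some $\bar\mu$, which forms a KKT pair with every limit point of $\{x^k\}$.*

*Proof.* For $a\le i\le l$ we have $\|\mu^i-\widehat\mu^i\|=\rho_a\|v^i\|\le\sigma^{i-a}\|\mu^a-\widehat\mu^a\|$. Nonexpansiveness of the projection gives $\|\widehat\mu^{i+1}-\widehat\mu^i\|\le\|\mu^i-\widehat\mu^i\|$. Summation yields the estimate, and hence the convergence of $\mu^k$ when $\rho_k$ is bounded. The KKT conditions follow by taking limits in $\|\nabla_xL(x^k,\mu^k)\|\le\varepsilon_k$, $Y^k\in\mathcal K^k$, $\mu^k\in\mathcal K^{\mathrm o}$, and $\langle Y^k,\mu^k\rangle=0$. ∎

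Through $\bar W=g(\bar x)+\bar\mu$, the KKT pairs $(\bar x,\bar\mu)$ correspond to the zeros of

$$
\Phi(x,W)\doteq\big(\nabla_xL(x,\Pi_{\mathcal K^{\mathrm o}}(W)),\ g(x)-\Pi_{\mathcal K}(W)\big).
$$

**Definition 2.2.** A KKT pair is *regular* if $\|x-\bar x\|+\|W-\bar W\|\le C\|\Phi(x,W)\|$ for all $(x,W)$ near $(\bar x,\bar W)$.

The next lemma is a standard Sard-type argument; compare [11].

**Lemma 2.3.** *Let $Z\subseteq\mathbb E$ be a null set. For almost all data, every KKT pair is regular and satisfies $\bar W\notin Z$.*

*Proof.* The map $\Phi$ is locally Lipschitz from $\mathbb R^n\times\mathbb E$ to itself, and perturbing the data replaces it by $\Phi-(b,B)$. Consider the points $(x,W)$ at which $W\in Z$, or $\Phi$ is not differentiable, or $D\Phi$ is singular. By Rademacher's theorem and the area formula, their image is null. For $(b,B)$ outside this image, every preimage has $W\notin Z$ and a nonsingular derivative, which implies regularity. ∎

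### 2.1 A sufficient condition for bounded penalty parameters

As in the implementation in [14], we now tie the tolerance to $v^k$, by assuming that

$$
\|\nabla_xL(x^k,\mu^k)\|=O(\|v^k\|).\tag{T}
$$

Exact subproblem solutions satisfy (T). The error caused by the cone approximation is measured by

$$
h_k\doteq\|\Pi_{\mathcal K^k}(W^k)-\Pi_{\mathcal K}(W^k)\|.
$$

**Lemma 2.4.** *If $(\bar x,\bar\mu)$ is regular, $x^k\to\bar x$, and (T) holds, then $\mu^k\to\bar\mu$ and, for large $k$,*

$$
\omega_k\doteq\|x^k-\bar x\|+\|Y^k-g(\bar x)\|+\|\mu^k-\bar\mu\|\le C(\|v^k\|+h_k).
$$

*Proof.* The multipliers at $\bar x$ form a convex set in which $\bar\mu$ is isolated, so $\bar\mu$ is unique. Hence no nonzero $\xi\in\mathcal K^{\mathrm o}$ satisfies $Dg(\bar x)^*\xi=0$ and $\langle g(\bar x),\xi\rangle=0$. This is Robinson's condition. If $\{\mu^k\}$ were unbounded, normalizing a subsequence would produce such a $\xi$. So $\{\mu^k\}$ is bounded, and its limit points are multipliers. Thus $\mu^k\to\bar\mu$ and $W^k\to\bar W$.

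Now $\|Y^k-\Pi_{\mathcal K}(W^k)\|=\|\mu^k-\Pi_{\mathcal K^{\mathrm o}}(W^k)\|=h_k$, so (T) gives $\|\Phi(x^k,W^k)\|\le C(\|v^k\|+h_k)$. Regularity and nonexpansiveness of the projections give the estimate. ∎

**Theorem 2.5.** *For any nonnegative sequence $\eta_k\to0$:*

1. *Every feasible limit point of Algorithm 1 satisfies R-AGP. That is, along the corresponding subsequence, $\nabla_xL(x^k,\mu^k)\to0$ and $\langle\mu^k,\Pi_{\mathcal K^k}(g(x^k))\rangle\to0$.*
2. *Under the hypotheses of Lemma 2.4, if $\|\bar\mu\|<R$ and $h_{k-1}+h_k\le C\eta_k$ for large $k$, then $\{\rho_k\}$ is bounded.*

*Proof.* 1. Nonexpansiveness gives $\|\Pi_{\mathcal K^k}(g(x^k))-Y^k\|\le\min\{\|v^k\|,R/\rho_k\}$. Also $\|\mu^k\|\le R+\rho_k\|v^k\|$ and $\langle\mu^k,Y^k\rangle=0$. Hence $|\langle\mu^k,\Pi_{\mathcal K^k}(g(x^k))\rangle|\le2R\|v^k\|\to0$.

2. For large $k$ we have $\widehat\mu^k=\mu^{k-1}$, so Lemma 2.4 yields

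$$
\rho_k\|v^k\|=\|\mu^k-\mu^{k-1}\|\le C(\|v^k\|+\|v^{k-1}\|+\eta_k).
$$

If $\rho_k\to\infty$, then eventually $\|v^k\|\le\frac\sigma2(\|v^{k-1}\|+\eta_k)$. The test is then always passed, which is a contradiction. ∎

Item 2 adapts the argument of [16]. With Lemma 2.3, it shows that for $\mathcal K^k\equiv\mathcal K$ and almost all data, $\rho_k$ is bounded in every run that satisfies (T) and converges to a KKT point with $\|\bar\mu\|<R$.

## 3. Polyhedral approximations of the cone of copositive matrices

From now on, $\mathbb E$ is the space of symmetric matrices of order $m\ge2$, and

$$
\mathcal K=\{Y:z^\top Yz\ge0\ \ \forall z\in\Delta\},\qquad \mathcal K^*=\operatorname{cone}\{zz^\top:z\in\Delta\}.
$$

Write $Y(W)\doteq\Pi_{\mathcal K}(W)$ and $X(W)\doteq Y(W)-W$. These are the unique orthogonal matrices $Y\in\mathcal K$ and $X\in\mathcal K^*$ with $W=Y-X$. At a KKT pair they equal $\bar Y\doteq g(\bar x)$ and $\bar X\doteq-\bar\mu$. We also put $X^k\doteq-\mu^k$.

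### 3.1 Arbitrary polyhedral approximations

For $t\in\mathbb R^m$ with positive entries, let $D_t\doteq\operatorname{Diag}(t)$ and

$$
S_t(W)\doteq D_tY(W)D_t-D_t^{-1}X(W)D_t^{-1}.
$$

The two matrices on the right are orthogonal and lie in $\mathcal K$ and $\mathcal K^*$, so they are $Y(S_tW)$ and $X(S_tW)$. Thus $S_t$ is a Lipschitz map with inverse $S_{1/t}$.

**Lemma 3.1.** *A Borel set $Z\subseteq\mathbb E$ is null if $\{t\in[1,2]^m:S_tW\in Z\}$ is null for every $W$. The same holds, with one-dimensional measure, if one fixed coordinate of $t$ ranges over $[1,2]$ and the others equal $1$.*

*Proof.* By Fubini's theorem, $S_t^{-1}(Z)$ is null for some $t$. The set $Z$ is a Lipschitz image of it. ∎

**Theorem 3.2.** *Let $\eta_k\equiv0$, and let each $\mathcal K^k$ be defined by $N_k$ linear inequalities, where $\liminf_kN_k^2\sigma^k=0$. For almost all data, in every run with bounded $\{\rho_k\}$, the limit $\bar\mu$ of the multipliers and every limit point $\bar x$ of $\{x^k\}$ satisfy $g(\bar x)\circ\bar\mu=0$.*

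*Proof.* By Lemma 2.1, $(\bar x,\bar\mu)$ is a KKT pair and $\operatorname{dist}(\bar X,(\mathcal K^k)^*)=O(\sigma^k)$.

Suppose first that $\bar Y_{jj}\bar X_{jj}=0$ for all $j$. If $\bar X_{jj}=0$, row $j$ of $\bar X$ vanishes. If $\bar Y_{jj}=0$, row $j$ of $\bar Y$ is nonnegative by copositivity. So $\bar Y\circ\bar X$ has nonnegative entries with sum zero, and it vanishes. By Lemma 2.3, it therefore suffices to show that each of the Borel sets

$$
Z_j\doteq\{W: Y(W)_{jj}X(W)_{jj}>0,\ \operatorname{dist}(X(W),(\mathcal K^k)^*)=O(\sigma^k)\}
$$

is null.

The product $Y_{jj}X_{jj}$ is invariant under scaling, so fix $W=Y-X$ for which it is positive. Let $Y_t$ and $X_t$ be obtained by scaling coordinate $j$ alone by $t$. Write $(\mathcal K^k)^*=\operatorname{cone}\{A_1,\dots,A_{N_k}\}$, where $A_i\in\mathcal K^*$.

The polynomial $\varphi_i(t)\doteq\langle Y_t,A_i\rangle$ has degree at most two and is nonnegative on $[0,\infty)$. Its coefficient of $t^2$ is $a_i\doteq Y_{jj}(A_i)_{jj}\ge0$. Hence

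$$
\varphi_i(t)\ge a_i(t-t_i)^2\qquad(t\ge0),
$$

where $t_i$ minimizes $\varphi_i$ on $[0,\infty)$.

Suppose that $t\in[1,2]$ and $\|X_t-\sum_i\lambda_iA_i\|\le\epsilon\le X_{jj}/8$ with $\lambda_i\ge0$. Since $(X_t)_{jj}\ge X_{jj}/4$ and $\langle Y_t,X_t\rangle=0$, we obtain

$$
\sum_i\lambda_ia_i\ge\frac{Y_{jj}X_{jj}}8,\qquad \sum_i\lambda_ia_i(t-t_i)^2\le\sum_i\lambda_i\varphi_i(t)\le4\|Y\|\epsilon .
$$

So $|t-t_i|\le C\sqrt\epsilon$ for some $i$, where $C$ depends only on $W$.

Consequently, for each positive integer $M$, the set of $t\in[1,2]$ with $\operatorname{dist}(X_t,(\mathcal K^k)^*)\le M\sigma^k$ for all $k$ has measure at most $\liminf_k2CN_k\sqrt{M\sigma^k}=0$. Lemma 3.1 completes the proof. ∎

Theorem 3.2 needs neither (T) nor any condition on $R$. To obtain a converse and a rate of growth, we turn to the grids of [20]:

$$
\delta_r\doteq\{z\in\Delta: qz\in\mathbb Z^m\text{ for some integer }1\le q\le r+2\}.
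$$

**Definition 3.3.** The cones $\mathcal K^k=\{Y:d^\top Yd\ge0\ \ \forall d\in J^k\}$ form a *gradual grid approximation* if $\delta_{r_k}\subseteq J^k\subseteq\delta_{r_k+1}$, where $r_k\to\infty$ and $r_{k+1}-r_k\in\{0,1\}$ for large $k$.

This covers adding one level per iteration. It also covers adding a fixed number of points per iteration, which is the rule of [14] when no maximal level is imposed.

### 3.2 Local structure of the projection

A *zero* of $Y\in\mathcal K$ is a nonzero vector $z\ge0$ with $z^\top Yz=0$. If $z$ has support $T$, the first- and second-order optimality conditions show that $Y_{TT}$ is positive semidefinite and annihilates $z_T$.

For nonempty $T$, let $E_T(W)\subseteq\mathbb R^T$ be the kernel of $Y(W)_{TT}$, and let $P_T(W)$ be the orthogonal projector onto it. Define the *density*

$$
\beta_T(W)\doteq\min_{\emptyset\ne I\subseteq T}\frac{\dim\pi_IE_T(W)}{|I|}.
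$$

Dimension ratios of this kind govern Diophantine exponents on manifolds of matrices [1]. The densities lie in the finite set $\mathcal B$ of fractions in $[0,1]$ with denominator at most $m$.

Let $F_\beta(W)$ be the convex cone generated by the matrices $zz^\top$, where $z$ is a zero of $Y(W)$ whose support has density at least $\beta$. Let $\beta(W)$ be the largest $\beta\in\mathcal B$ with $X(W)\in\operatorname{cl}F_\beta(W)$.

The matrix $X(W)$ is a sum of matrices $zz^\top$ over zeros of $Y(W)$, so $\beta(W)\ge1/m$. Moreover, $\beta_T(W)=1$ exactly when $Y(W)_{TT}=0$. It follows that

$$
\beta(W)=1\iff Y(W)\circ X(W)=0.\tag{1}
$$

**Lemma 3.4.** *For almost every $\bar W$, there are $\vartheta_0>0$ and zeros $z_1,\dots,z_s\in\Delta$ of $Y(\bar W)$, with supports $T_i$ satisfying $\beta_{T_i}(\bar W)\ge\beta(\bar W)$, such that for all $W$ near $\bar W$:*

1. $\|P_{T_i}(W)-P_{T_i}(\bar W)\|\le C\|W-\bar W\|$.
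2. *If $z_i'\in E_{T_i}(W)$ and $\|z_i'-z_i\|\le\vartheta_0$ for all $i$, then $X(W)=\sum_i\lambda_iz_i'z_i'^\top$ with $0\le\lambda_i\le C$.*

*Proof.* Consider the dimensions of all $\pi_IE_T(W)$ and $F_\beta(W)$, together with the truth values of the statements $X(W)\in\operatorname{ri}F_\beta(W)$, for $\beta\in\mathcal B$. These are finitely many functions of $W$, each with finitely many values. They are semialgebraic by the theorems of Carathéodory and Tarski-Seidenberg. Hence they are all constant near almost every $\bar W$. Fix such a point and put $\beta=\beta(\bar W)$.

Item 1 holds because $Y(W)_{T_iT_i}$ is Lipschitz in $W$ and has locally constant rank.

Next, there are matrices $X'\in\operatorname{ri}F_\beta(\bar W)$ arbitrarily close to $X(\bar W)$. For $W'=Y(\bar W)-X'$ we have $Y(W')=Y(\bar W)$, so $X(W')=X'\in\operatorname{ri}F_\beta(W')$. By local constancy, $X(W)\in\operatorname{ri}F_\beta(W)$ for all $W$ near $\bar W$, including $\bar W$ itself. We can therefore write

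$$
X(\bar W)=\sum_i\bar\lambda_iz_iz_i^\top,\qquad\bar\lambda_i>0,
$$

using generators of $F_\beta(\bar W)$ that include a basis of its span.

Take $\vartheta_0$ so small that vectors of $\mathbb R^{T_i}$ within $\vartheta_0$ of $z_i$ are positive on $T_i$ and have coordinate sum at most $2$. Then $z_i'z_i'^\top\in F_\beta(W)$. After shrinking $\vartheta_0$, the perturbed basis is uniformly linearly independent, so by equality of dimensions it is a basis of $\operatorname{span}F_\beta(W)$. The matrix $X(W)-\sum_i\bar\lambda_iz_i'z_i'^\top$ lies in this span. Its coordinates are smaller in absolute value than $\min_i\bar\lambda_i$ once $\vartheta_0$ and $\|W-\bar W\|$ are small. This proves item 2. ∎

### 3.3 Grid points near the zeros

Fix $\beta\in(0,1)$. For $u>1$, put $Q\doteq u^{1-\beta}$. We say that $u$ is *$M$-good* for $W$ if, for every nonempty $T$:

- **(G1)** If $\beta_T(W)\le\beta$, no integer vector $p$ with support exactly $T$ satisfies both $\|p\|\le Q/M$ and $\operatorname{dist}(p,E_T(W))\le Q/(Mu)$.
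- **(G2)** If $\beta_T(W)\ge\beta$, then for every $y\in\mathbb R^T$ there is $p\in\mathbb Z^T$ with $\|p-y\|\le MQ$ and $\operatorname{dist}(p-y,E_T(W))\le MQ/u$.

Let $M_j(W)$ be the least positive integer $M$ for which $2^j$ is $M$-good. This is a finite Borel function of $W$. To bound it, we use two known results.

*Nondivergence* (Kleinbock and Margulis [17, Theorem 5.2], specialized to affine maps). Let $U\subseteq\mathbb R^\ell$ be a ball. Let $H(t)$ be an $\ell\times\ell$ matrix that is affine in $t$ and invertible on the concentric ball $3^\ell U$. Suppose that

$$
\sup_{t\in U}\|H(t)p_1\wedge\dots\wedge H(t)p_i\|\ge c
$$

for all linearly independent integer vectors $p_1,\dots,p_i$. Then the set of $t\in U$ for which $H(t)\mathbb Z^\ell$ has a nonzero vector shorter than $\epsilon$ has measure at most $C\epsilon^\kappa$. Here $C,\kappa>0$ depend only on $\ell$, $c$, and $U$.

*Transference* [4]. The covering radius of a lattice, multiplied by the length of a shortest nonzero vector of its dual, is bounded in terms of the dimension.

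**Lemma 3.5.** *For almost every $W$,*

$$
\log M_j(W)=O(\log j)\qquad\text{and}\qquad\liminf_{\nu\to\infty}\frac1\nu\sum_{j=1}^\nu\log M_j(W)<\infty .
$$

*Proof.* Call a subspace $E\subseteq\mathbb R^\ell$ *$\beta$-sparse* if $\dim(E\cap\mathbb R^J)\le\beta|J|$ for all $J$. Put $G_\beta(E)\doteq u^{\beta-1}\Pi_E+u^\beta\Pi_{E^\perp}$. Within a factor $\sqrt2$, the norm $\|G_\beta(E)y\|$ equals

$$
Q^{-1}\max\{\|y\|,\ u\operatorname{dist}(y,E)\}.\tag{2}
$$

We claim that, for $\beta$-sparse $E$ and uniformly in $u>1$,

$$
\operatorname{meas}\big\{t\in[\tfrac12,2]^\ell:\ \|G_\beta(D_t^{-1}E)p\|<\epsilon\text{ for some }p\in\mathbb Z^\ell\setminus\{0\}\big\}\le C\epsilon^\kappa.\tag{3}
$$

By (2), the norm in (3) is comparable to $\|GD_tp\|$, where $G=G_\beta(E)$. So we apply nondivergence to $H(t)=GD_t$.

Let $e_J$ be the exterior product of the coordinate vectors indexed by $J$, and let $a=\dim(E\cap\mathbb R^J)$. Choose an orthonormal basis of $\mathbb R^J$ whose first $a$ vectors lie in $E$. The remaining vectors have linearly independent projections onto $E^\perp$. Letting $G$ act on exterior products, we get

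$$
\|Ge_J\|\ge c\,u^{(\beta-1)a}\,u^{\beta(|J|-a)}=c\,u^{\beta|J|-a}\ge c .
$$

For a nonzero integer multivector $w=\sum_Jw_Je_J$, we have

$$
H(t)w=\sum_J\Big(\prod_{i\in J}t_i\Big)w_JGe_J .
$$

The monomials are distinct, and all norms on polynomials of bounded degree are equivalent. Hence $\sup_U\|H(t)w\|\ge c_U>0$ on any fixed ball $U$, independently of $u$ and $w$. Covering $[\frac12,2]^\ell$ by finitely many small balls proves (3).

Now fix $W$ and $T$. Scaling replaces $E_T$ by $D_t^{-1}E_T$ and preserves $\beta_T$.

Suppose that $\beta_T\le\beta$, and let $I$ attain the minimum defining $\beta_T$. For $J\subseteq I$,

$$
\dim(\pi_IE_T\cap\mathbb R^J)=\dim\pi_IE_T-\dim\pi_{I\setminus J}E_T\le\beta_T|J|.
$$

So $\pi_IE_T$ is $\beta$-sparse in $\mathbb R^I$. If $p$ violates (G1) for $S_tW$, then $\pi_Ip\ne0$, and (2) gives $\|G_\beta(D_t^{-1}\pi_IE_T)\pi_Ip\|\le\sqrt2/M$. By (3), this happens on a set of $t$ of measure $O(M^{-\kappa})$.

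Suppose that $\beta_T\ge\beta$, and take orthogonal complements in $\mathbb R^T$. Since $\dim(E_T^\perp\cap\mathbb R^J)=|J|-\dim\pi_JE_T$, the subspace $E_T^\perp$ is $(1-\beta)$-sparse. The dual of the lattice $G_\beta(D_t^{-1}E_T)\mathbb Z^T$ is $G_{1-\beta}(D_tE_T^\perp)\mathbb Z^T$. Apply (3) in the variable $1/t$, followed by transference. Outside a set of measure $O(M^{-\kappa})$, the first lattice has covering radius at most $M$, which gives (G2).

Thus, uniformly in $j$,

$$
\operatorname{meas}\{t\in[1,2]^m:M_j(S_tW)>M\}\le CM^{-\kappa}.
$$

The Borel-Cantelli lemma gives the first assertion at $S_tW$ for almost every $t$. The integrals of $\log M_j(S_tW)$ are bounded, so Fatou's lemma gives the second. We conclude by Lemma 3.1. ∎

### 3.4 The dichotomy

We can now prove the main result.

**Theorem 3.6.** *Let $\eta_k\equiv0$ and let $\{\mathcal K^k\}$ be a gradual grid approximation. For almost all data, the following holds for every run that satisfies (T) and converges to a KKT point $\bar x$, with multiplier $\bar\mu$.*

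1. *If $g(\bar x)\circ\bar\mu=0$ and $\|\bar\mu\|<R$, then $\{\rho_k\}$ is bounded.*
2. *If $g(\bar x)\circ\bar\mu\neq0$, then there is $\gamma>0$ such that*

$$
\rho_k\ge r_k^{\gamma/\log\log r_k}\ \text{ for all large }k,\qquad \rho_k\ge r_k^{\gamma}\ \text{ for infinitely many }k.
$$

*Proof.* By Lemma 2.3, we may assume that the pair is regular and that $\bar W$ satisfies Lemma 3.4, as well as Lemma 3.5 for every $\beta\in\mathcal B\cap(0,1)$. By Lemma 2.4, $X^k\to\bar X$ and $W^k\to\bar W$. Put $\beta=\beta(\bar W)$.

In the first case, $\beta=1$ by (1), so $E_{T_i}(W)=\mathbb R^{T_i}$ for $W$ near $\bar W$. Choosing fixed rational vectors $z_i'$ in Lemma 3.4 shows that $X(W^k)\in(\mathcal K^k)^*$ for large $k$. Since also $Y(W^k)\in\mathcal K^k$, Moreau's decomposition gives $h_k=0$, and Theorem 2.5 applies.

In the second case, $0<\beta<1$. For large $j$, put $u=2^j$, $Q=u^{1-\beta}$, and $M=M_j(\bar W)$. We compare $\langle\bar Y,X^k\rangle$ on grids coarser and finer than level $Q$. The constants in (4)-(7) do not depend on $j$, $k$, or the small parameter $\vartheta$ introduced below.

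*Coarse grids.* We claim that, for large $j$ and $k$,

$$
r_k+3\le Q/M\quad\Longrightarrow\quad\langle\bar Y,X^k\rangle\ge cu^{-2}.\tag{4}
$$

We use the error bound of Luo and Sturm [18]: if a quadratic function $\psi$ vanishes somewhere in a polytope, then on that polytope the distance to its zeros there is at most $C|\psi|^{1/2}$.

Call $d\in J^k$ *near* if $d^\top\bar Yd\le c_0u^{-2}$, where $c_0>0$ is small and depends only on $\bar Y$. Let $d$ be near, with support $T$ and denominator $q\le Q/M$. By the error bound, some zero of $\bar Y$ lies within $1/u$ of $d$. The nonzero entries of $d$ are at least $1/Q>1/u$, so the support of this zero contains $T$. Hence $\bar Y_{TT}$ is positive semidefinite.

For small $c_0$, it follows that $z\doteq P_T(\bar W)d$ satisfies $\|z-d\|\le1/u$. So $z$ is a zero with support exactly $T$. The integer vector $qd$ satisfies both inequalities in (G1), which forces $\beta_T(\bar W)>\beta$. Therefore $\operatorname{dist}(dd^\top,F_+)\le2/u$, where $F_+\doteq F_{\beta'}(\bar W)$ and $\beta'$ is the successor of $\beta$ in $\mathcal B$.

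Write $X^k=\sum_{d\in J^k}\lambda_ddd^\top$ with $\lambda_d\ge0$. The sum $\sum_d\lambda_d=e^\top X^ke$ is bounded, so

$$
\operatorname{dist}(X^k,F_+)\le\frac Cu+\sum_{d\text{ not near}}\lambda_d .
$$

The left side tends to $\operatorname{dist}(\bar X,F_+)$, which is positive by the definition of $\beta$. So the last sum is bounded away from zero, and (4) follows.

*Fine grids.* We claim that, for small $\vartheta>0$ and large $k$,

$$
r_k\ge2MQ/\vartheta\quad\Longrightarrow\quad\langle\bar Y,X^k\rangle\le C(\|v^k\|+\vartheta/u)^2.\tag{5}
$$

First observe that every $A\in(\mathcal K^k)^*$ satisfies

$$
h_k^2\le\|A-X(W^k)\|^2+2\langle Y(W^k),A\rangle.\tag{6}
$$

Indeed, the right side equals $\|W^k+A\|^2-\|Y(W^k)\|^2$, so it is smallest at $A=X^k$. There, its first term is $h_k^2$ and its second term is nonnegative.

Let $\vartheta\le\vartheta_0/2$. For $W$ near $\bar W$, the vectors $y_i\doteq P_{T_i}(W)z_i$ lie within $\vartheta_0/2$ of $z_i$. Apply (G2) to $(MQ/\vartheta)y_i$. This gives $p_i\in\mathbb Z^{T_i}$ such that $d_i\doteq\vartheta p_i/(MQ)$ satisfies

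$$
\|d_i-y_i\|\le\vartheta,\qquad\operatorname{dist}(d_i-y_i,E_{T_i}(\bar W))\le\vartheta/u .
$$

By the choice of $\vartheta_0$, we have $p_i\ge0$ and $e^\top p_i\le2MQ/\vartheta\le r_k$. Hence $d_id_i^\top\in(\mathcal K^k)^*$. The vectors $z_i'\doteq P_{T_i}(W)d_i$ lie within $\vartheta_0$ of $z_i$, and item 1 of Lemma 3.4 gives

$$
\|d_i-z_i'\|=\|(\mathrm{Id}-P_{T_i}(W))(d_i-y_i)\|\le C\vartheta\,(u^{-1}+\|W-\bar W\|).
$$

Take $\lambda_i$ from item 2 of that lemma and put $A(W)\doteq\sum_i\lambda_id_id_i^\top\in(\mathcal K^k)^*$. Since $d_i^\top Y(W)d_i=(d_i-z_i')^\top Y(W)(d_i-z_i')$, we obtain

$$
\|A(W)-X(W)\|^2+2\langle Y(W),A(W)\rangle\le C\vartheta^2(u^{-1}+\|W-\bar W\|)^2.\tag{7}
$$

At $W=W^k$, (6) and (7) give $h_k\le C\vartheta(u^{-1}+\omega_k)$. For small $\vartheta$, Lemma 2.4 then yields $\omega_k\le C(\|v^k\|+\vartheta/u)$.

Finally, let $A=A(\bar W)$. From $\langle Y^k,A\rangle\ge0=\langle Y^k,X^k\rangle$ we get

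$$
\langle\bar Y,X^k\rangle\le\langle\bar Y,A\rangle+\langle Y^k-\bar Y,A-X^k\rangle .
$$

Together with (7) at $\bar W$ and the bound on $\omega_k$, this proves (5).

*Counting the increases.* Fix $\vartheta$ so small that $C\vartheta^2<c$ for the constants in (4) and (5). By Lemma 3.5, $Q/M$ grows exponentially in $j$. For large $j$, choose iterations $a<k<l$ with

$$
r_a=\lceil Q/(2M)\rceil,\qquad r_k=\lfloor Q/M\rfloor-3,\qquad r_l=\lceil2MQ/\vartheta\rceil .
$$

The approximation is gradual, so $k-a\ge Q/(2M)-5$. If the test were passed at all of $a,\dots,l$, Lemma 2.1 would give

$$
\|v^l\|+\|X^l-X^k\|\le C\sigma^{Q/(2M)}=o(u^{-2}).
$$

Then (4) at $k$ and (5) at $l$ would imply $cu^{-2}\le(C\vartheta^2+o(1))u^{-2}$, which is false. So for every large $j$, the parameter is increased at some iteration $i$ with

$$
|\log r_i-(1-\beta)j\log2|\le\log M_j+C.\tag{8}
$$

Now let $k$ be any large iteration. For each sufficiently large $j\le\log_2r_k$, the increase in (8) occurs before $k$, because $\log M_j=O(\log j)$. A single increase accounts for at most $O(\log\log r_k)$ of these $j$. So at least $c\log r_k/\log\log r_k$ increases precede $k$. Each multiplies the parameter by at least $\tau$, which gives the first bound.

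By Lemma 3.5, there are also a number $M_*$ and infinitely many $\nu$ such that $M_j\le M_*$ for at least half of the indices $j\le\nu$. By (8), a single increase accounts for boundedly many of these indices. So at least $c\nu$ increases precede an iteration $k$ with $r_k=2^\nu$, which gives the second bound. ∎

### 3.5 A relaxed penalty test

The original test demands geometric progress, which a slowly refined grid cannot deliver. It is enough to accept, in addition, residuals of the order of the mesh size. Comparing residuals with a forcing sequence is an old device; see Conn, Gould, and Toint [6].

**Theorem 3.7.** *Let $\{\mathcal K^k\}$ be a gradual grid approximation, and let $\eta_k=\eta/(r_k+2)$ with any $\eta>0$. Then every feasible limit point satisfies R-AGP. If (T) holds and $x^k\to\bar x$, where $(\bar x,\bar\mu)$ is a regular KKT pair with $\|\bar\mu\|<R$, then $\{\rho_k\}$ is bounded and*

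$$
\|x^k-\bar x\|+\|\mu^k-\bar\mu\|=O(1/r_k).
$$

*Proof.* Let $q=r_k+2$ and $z\in\Delta$. The polytope $\{y:\lfloor qz\rfloor\le y\le\lceil qz\rceil,\ e^\top y=q\}$ has integer vertices. So $z$ is a convex combination $\sum_i\lambda_id_i$ of points $d_i\in\delta_{r_k}$ with $\|d_i-z\|^2\le m/q^2$. Then

$$
\Big\|\sum_i\lambda_id_id_i^\top-zz^\top\Big\|=\Big\|\sum_i\lambda_i(d_i-z)(d_i-z)^\top\Big\|\le\frac m{q^2}.
$$

Since $W^k$ is bounded, it follows that $\operatorname{dist}(X(W^k),(\mathcal K^k)^*)=O(r_k^{-2})$. Inequality (6), which holds for every run, gives $h_k=O(1/r_k)$. So Theorem 2.5 applies.

The test is thus passed at all large $k$. As $\eta_k/\eta_{k-1}\to1$, this implies $\|v^k\|=O(\eta_k)$, and Lemma 2.4 gives the rate. ∎

The $O(r^{-2})$ accuracy of the grid used in this proof is known; see [8].

## 4. An exactly solvable example

### 4.1 Test problems

Let $m=n=2$, $\alpha\in(0,1)$, $\bar z=(\alpha,1-\alpha)$, and $w=(1,-1)$. Consider

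$$
\underset{x\in\mathbb R^2}{\text{Minimize}}\ \ \bar z^\top x,\qquad\text{subject to}\ \ ww^\top+\tfrac12(ex^\top+xe^\top)\in\mathcal K.\tag{9}
$$

At $z=(t,1-t)$, the constraint form equals $4(t-\alpha)^2+y_1(t-\alpha)+y_2$, where $y$ is an invertible affine function of $x$. Near its unique solution $y=0$, the problem is to minimize $y_2$ subject to $y_2\ge y_1^2/16$. So nondegeneracy, strict complementarity, and the second-order sufficient condition all hold.

We run Algorithm 1 with $\eta_k\equiv0$, $J^k=\delta_{r_k}$, $\widehat\mu^0=0$, $\rho_0\ge1$, and $R\ge2$. Subproblems are solved exactly, and each increase multiplies $\rho_k$ by $\tau$.

The first coordinates of $\delta_r$ are the Farey fractions of order $r+2$. These fractions also arise in the factorization algorithm of [12], and Diophantine approximation was applied to completely positive matrices in [13].

### 4.2 Growth of the penalty parameter

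Let $n_\alpha(k)$ be the number of convergents and intermediate convergents of $\alpha$ with denominator at most $k$.

**Theorem 4.1.**

1. *If $r_k=k$, then $\{\rho_k\}$ is bounded exactly when $\alpha$ is rational. For irrational $\alpha$, we have $\log_\tau\rho_k=n_\alpha(k)+O(1)$.*
2. *If $r_k=k$, then*
$$
\frac{\log\rho_k}{\log k\,\log\log k}\longrightarrow\frac{12}{\pi^2}\log\tau
$$
*in Lebesgue measure on $\alpha\in(0,1)$. For almost every $\alpha$, the lower limit equals this constant, so $\rho_k$ eventually exceeds every power of $k$.*
3. *If $r_k+2=2\Lambda^k$ for an integer $\Lambda\ge4(1+\sigma)/\sigma$, then $\{\rho_k\}$ is bounded for every $\alpha$.*

*Proof.* A matrix $X\in(\mathcal K^k)^*$ with $Xe=\bar z$ has the form $\bar z\bar z^\top+s\,ww^\top$. Here $s\in[0,\frac14]$ is the variance of a distribution with mean $\alpha$ on the Farey fractions of order $r_k+2$.

Let $\alpha_k^-\le\alpha\le\alpha_k^+$ be consecutive fractions of that order. Since $(t-\alpha_k^-)(t-\alpha_k^+)\ge0$ on the grid, the least possible variance is

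$$
V_k\doteq(\alpha-\alpha_k^-)(\alpha_k^+-\alpha).
$$

The existence of such an $X$ bounds the subproblem below, by weak duality. Being convex and piecewise quadratic, the subproblem attains its minimum.

Stationarity reads $X^ke=\bar z$. Hence $X^k=\bar z\bar z^\top+s_kww^\top$ and $\|X^k\|\le1$, so the safeguard is inactive. For $k\ge1$,

$$
\langle Y^k,ww^\top\rangle=4+4(s_k-s_{k-1})/\rho_k>0,
$$

and for $k=0$ this inner product is at least $4$. Comparing $X^k$ with the matrix of least variance gives $0\le(V_k-s_k)\langle Y^k,ww^\top\rangle$. Therefore $s_k=V_k$ and

$$
\|v^k\|=2(V_{k-1}-V_k)/\rho_k\qquad(k\ge1).\tag{10}
$$

1. For rational $\alpha$, eventually $V_k=0$. For irrational $\alpha$, (10) shows that $v^k\ne0$ exactly when the Farey interval around $\alpha$ is split by its mediant. These mediants are the convergents and intermediate convergents of $\alpha$.

An interval whose endpoints have denominators $q,q'$ is split at order $q+q'$, and the next split comes at least $\min\{q,q'\}$ iterations later. Both denominators tend to infinity. So all but finitely many splits are preceded by $v^{k-1}=0$, and they cause an increase. Iterations without a split pass the test.

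2. Let $a_i$ be the partial quotients of $\alpha$ and $q_i$ the denominators of its convergents. If $q_\nu\le k<q_{\nu+1}$, then $n_\alpha(k)$ lies between $\sum_{i\le\nu}a_i$ and $\sum_{i\le\nu+1}a_i$, up to $O(1)$. For almost every $\alpha$, the Khinchin-Lévy theorem [19] and the theorem of Diamond and Vaaler [10] give

$$
\nu\sim\frac{12\log2}{\pi^2}\log k,\qquad\sum_{i\le\nu}a_i-\max_{i\le\nu}a_i\sim\frac{\nu\log\nu}{\log2}.
$$

Thus the lower limit is at least the stated constant. The bound $\operatorname{meas}\{a_i>t\}=O(1/t)$ holds uniformly in $i$. Hence $\max_{i\le\log k}a_i=o(\log k\log\log k)$ in measure, which gives convergence in measure. A subsequence then converges almost everywhere, and this identifies the lower limit.

3. We may assume that $\alpha$ is irrational. A Farey interval of order $N$ whose smaller denominator is $q$ has length at least $1/(qN)$. Its subintervals of order $\Lambda N$ have both denominators at least $q$, and one of them exceeds $\Lambda N/2$. So the length shrinks by a factor of at least $\Lambda/2$ per iteration.

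The distance from $\alpha$ to the nearer endpoint does not increase. The distance to the farther endpoint lies between half the length and the whole length. Hence $V_k\le(4/\Lambda)V_{k-1}$, and for $k\ge2$,

$$
V_{k-1}-V_k\le V_{k-1}\le\sigma(V_{k-2}-V_{k-1}).
$$

By (10), the test is passed. ∎

The asymptotic count of intermediate convergents in item 2 is due to Haynes [15, Theorem 2], whose argument we followed. For a concrete instance, take $\alpha=(\sqrt5-1)/2$ and the value $\tau=2$ used in [14]. Item 1 gives growth of order $k^{1.44\ldots}$. With any fixed grid, in contrast, (10) gives $v^k=0$ for all $k\ge1$.

A small perturbation $(b,B)$ of (9) only translates $x$, changes $\alpha$, and multiplies the objective and the term $ww^\top$ by factors close to one. The proof of item 3 is unaffected. Hence the size restriction in Theorem 3.2 cannot be dropped.

## 5. Concluding Remarks

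Refining the cone during the run preserves global convergence, but it changes the behavior of the penalty parameter. On almost all copositive programs, gradual grid refinement with the usual test forces the parameter to diverge unless complementarity holds entrywise. Adding the mesh size to the test removes this effect. We do not know whether the bound $\rho_k\ge r_k^\gamma$ in Theorem 3.6 holds for all large $k$. It would also be useful to study adaptive approximations such as those of [7], to which Theorem 3.2 does not apply.
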